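\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\HYB}{\textsf{HYBRID}\ensuremath{_0}\xspace}
\newcommand{\ST}{\textsf{ST}\xspace}
\newcommand{\WFT}{\textsf{WFT}\xspace}
\newcommand{\tp}{\operatorname{top}}

\title{Tight Bounds for Spanning Tree Construction\\ in the \textsf{HYBRID} Model at Every Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \HYB model, a vertex can send a message to each input neighbor in every round.
It can also send and receive up to $\gamma$ \emph{global} messages, each addressed to a vertex whose identifier the sender has learned.
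Hiraoka, Kitamura, and Izumi construct a rooted spanning tree (\ST) and a virtual tree of constant degree and logarithmic depth (\WFT) in $O(\log n)$ rounds with the \emph{standard capacity} $\gamma=O(\log n)$.
The matching lower bound for \WFT comes from a path.
We ask how many rounds are needed when the input has smaller diameter.

For $\log n\le\gamma\le n$ and inputs whose components have diameter at most $D$, we show that the randomized round complexity of both problems is
\[
  \Theta\bigl(\min\{D,\ \log D+\log n/\log\gamma\}\bigr).
\]
The algorithm allows arbitrary degrees, does not know $D$, and succeeds with high probability.
With standard capacity it takes $o(\log n)$ rounds whenever $D=n^{o(1)}$.
The lower bound assumes that identifiers are learned only by being passed on explicitly in messages.
It covers algorithms that overload vertices, provided that an adversary chooses which excess messages are lost.

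Under the same assumptions we settle the complexity of the $O(1)$-pseudo-spanning representation, the constant-degree virtual network behind the $O(\log n)$-round algorithm.
With standard capacity it is $\Theta(\log n/\log\log n)$.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
The \textsf{HYBRID} model of Augustine et al.~\cite{AHKSS} describes a network that has a fixed set of links and, in addition, a narrow channel between distant vertices.
We study the variant \HYB, in which a vertex initially knows only its own identifier (ID) and the IDs of its neighbors in the input graph $G=(V,E)$.
In one round it may send $\lambda$ \emph{local} messages to each of these neighbors.
It may also send and receive $\gamma$ \emph{global} messages, but it can address only IDs that it has learned.
We write $(\lambda,\gamma)$-\HYB for this model and, following~\cite{HKI}, call $(1,\log n)$ the \emph{standard capacity}.

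Most global computations in this model begin by building a tree.
This may be a rooted spanning tree of input edges (\ST), or a \emph{well-formed tree} (\WFT), which may use virtual edges but must have constant degree and logarithmic depth.
After a line of work on overlay construction~\cite{AACWY,GHSS17,CCM}, G\"otte et al.~\cite{GHSW} reached $O(\log n)$ rounds with polylogarithmic global capacity.
Hiraoka, Kitamura, and Izumi~\cite{HKI} recently obtained $O(\log n)$ rounds with standard capacity.
Their main step builds an \emph{$O(1)$-pseudo-spanning representation} ($O(1)$-PSR), a connected virtual network of constant degree whose spanning trees can be converted into spanning trees of $G$.

The bound $O(\log n)$ is optimal for \WFT because the distance between vertices that know each other at most doubles in a round, and the input may be a path.
This argument leaves two gaps.
First, it says little about inputs of small diameter $D$.
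For $D=\log^2 n$, flooding takes $O(\log^2n)$ rounds and the algorithm of~\cite{HKI} takes $O(\log n)$, while doubling gives only $\Omega(\log\log n)$.
Second, it says nothing about the $O(1)$-PSR, since a path already has constant degree.
Table~\ref{tab:results} lists the earlier bounds and ours.

\begin{table}[t]
\centering
\caption{Round complexity on inputs of arbitrary degree whose components have diameter at most $D$.
All upper bounds except flooding are randomized.
The second row is stated as in~\cite{HKI}.
Our bounds assume $\log n\le\gamma\le n$, and their lower halves use the conventions of \S\ref{sec:prelim}.}
\label{tab:results}
\small
\begin{tabular}{llll}
\hline
Reference & Output & Rounds & $(\lambda,\gamma)$\\
\hline
Flooding & \ST & $O(D)$ & $(1,0)$\\
G\"otte et al.~\cite{GHSW,CCM} & \WFT, \ST & $O(\log n)$ & $(1,\log^2n)$\\
Chang et al.~\cite{CCM} & \WFT & $O(\log^2n)$ & $(1,\log n)$\\
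Hiraoka et al.~\cite{HKI} & \WFT, \ST & $O(\log n)$ & $(1,\log n)$\\
\textbf{This paper} & \WFT, \ST & $\Theta(\min\{D,\log D+\log n/\log\gamma\})$ & $(1,\gamma)$\\
\hline
Hiraoka et al.~\cite{HKI} & $O(1)$-PSR & $O(\log n)$ & $(1,\log n)$\\
\textbf{This paper} & $O(1)$-PSR & $\Theta(\log n/\log\log n)$ & $(1,\log n)$\\
\hline
\end{tabular}
\end{table}

\subsection{Main results}
The two gaps lead to the following questions.
\begin{enumerate}
\item\label{q:diam} How many rounds do \ST and \WFT construction need on inputs of diameter $D$?
\item\label{q:psr} How many rounds does an $O(1)$-PSR need? Is reducing the degree as hard as building the tree?
\end{enumerate}
We answer Question~\ref{q:diam} with matching bounds.

\begin{theorem}\label{thm:upper}
Let $\log n\le\gamma\le n$, and let every component of the input have diameter at most $D$, where $D\ge2$.
In $(1,\gamma)$-\HYB, an \ST and a \WFT can be constructed in every component in
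\[
  O\bigl(\min\{D,\ \log D+\log n/\log\gamma\}\bigr)
\]
rounds with high probability.
The vertices need not know $D$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $n$ be a large multiple of $4$, let $\log n\le\gamma\le n$ and $\lambda\le\gamma$, and let $D_0\le D\le n$ for a sufficiently large constant $D_0$.
Consider an algorithm in $(\lambda,\gamma)$-\HYB, with explicit ID passing and adversarial discarding as defined in \S\ref{sec:prelim}.
Suppose that, on every $n$-vertex graph whose components have diameter at most $D$, it constructs an \ST in every component with probability at least $0.9$.
Then it needs $\Omega(\min\{D,\log D+\log n/\log\gamma\})$ rounds.
The same holds for \WFT.
\end{theorem}

With standard capacity there are thus three regimes.
Up to diameter $\log n/\log\log n$, flooding is optimal and global communication does not help.
From there up to diameter $n^{1/\log\log n}$, the complexity stays at $\Theta(\log n/\log\log n)$.
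Beyond that it is $\Theta(\log D)$.
In particular, the bound of~\cite{HKI} can be improved exactly when $D=n^{o(1)}$.
With $\gamma=n^{\Omega(1)}$, the complexity is $\Theta(\log D)$ throughout.

The same tools answer Question~\ref{q:psr}: degree reduction is strictly easier than tree construction, by a factor of $\Theta(\log\log n)$.

\begin{theorem}\label{thm:psr}
In $(1,\log n)$-\HYB, a $3$-PSR of any connected graph can be constructed in $O(\log n/\log\log n)$ rounds with high probability.
Under the conventions of \S\ref{sec:prelim}, constructing a connected virtual network of maximum degree $O(\log n)$ with probability at least $0.9$ needs $\Omega(\log n/\log\log n)$ rounds when $n$ is a large multiple of $4$.
\end{theorem}

\subsection{Technical overview}

\subsubsection{Overall approach}
Put $L=\log n/\log\gamma$.
Our construction has three steps.
\begin{enumerate}
\item In $O(L)$ rounds, turn the input into a network of \emph{machines} whose capacity is a large power of their degree.
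For small $\gamma$ a machine is a cluster of vertices that share their capacity, an idea we take from~\cite{HKI}.
\item Add shortcuts until the diameter is $O(\log D+L)$, keeping the degree within the capacity. Then find a shallow virtual tree by flooding.
\item Rebalance this tree into a \WFT, and turn it into an \ST by running the communication backward.
\end{enumerate}
Step~3 extends the unwinding of random walks in~\cite{GHSW} to arbitrary executions, so Steps~1 and~2 need no restoration rule of their own.

\subsubsection{Shortcutting with slow contractions}
Step~2 starts from the scheme of Behnezhad et al.~\cite{BDELM} for massively parallel computation.
Vertices of small degree connect to their second neighbors, vertices of large degree are contracted into random leaders on a higher level, and progress is measured by a potential on a fixed path.
That scheme relabels edges and removes duplicates in constant time.
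For us, these operations can take $\Theta(L)$ rounds, and paying this in every iteration would lose the whole gain.

We let the operations run at different speeds.
A candidate edge, called a \emph{token}, travels through \emph{lanes} $r=1,2,4,\dots$.
For a parameter $b=\gamma^{\Theta(1)}$, lane $r$ handles graphs of degree $b^{O(r)}$ and takes $O(r)$ rounds.
If the degrees at a token are small after duplicates are removed, it moves to lane $r/2$.
Otherwise its ends are contracted by $r$ levels at once, which pays for the delay.
No lane waits for another.
Running several time scales side by side is inspired by the concurrent threads of Chong, Han, and Lam~\cite{CHL}.
Our potential gives each token a weight that halves in every step, so a path keeps making progress while parts of it are in slow lanes.

\subsubsection{Lower bound}
The main term is $\Omega(\min\{D,L\})$.
The obvious argument, that a vertex hears from only $\gamma^{O(t)}$ others in $t$ rounds on a graph of degree $\gamma^{O(1)}$, is not enough.
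The state of a vertex also depends on everyone who \emph{could} have written to it, and the number of these can grow with $t$.
Iterating that bound gives an exponent of order $t^2$, and hence only $\Omega(\sqrt L)$.

We instead keep all copies of each ID in a linked list and let the adversary deliver messages in list order.
A vertex may then depend on many others, but each vertex is consulted by few.
Consequently, the output of an \emph{average} vertex can be computed with $\gamma^{O(t)}$ probes to the graph.
This is too few to tell whether an edge of a random regular graph lies in a cut of size two, by the argument of Levi, Ron, and Rubinfeld~\cite{LRR}.
To cover virtual networks, we show that building one implicitly selects a sparse connected subgraph of $G$.

\subsection{Further related work}
Connectivity in time depending on $\log D$ was developed for massively parallel computation with polynomial local memory by Andoni et al.~\cite{ASSWZ} and Behnezhad et al.~\cite{BDELM}, and for the CRCW PRAM by Liu, Tarjan, and Zhong~\cite{LTZ}.
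These models allow arbitrary addresses.
G\"otte et al.~\cite{GHSW} mention the PRAM algorithm and explain why this prevents a direct simulation.
Their own $O(\log m+\log\log n)$ bound for \WFT applies when every component has at most $m$ vertices.
The simulation of massively parallel algorithms by Schneider and Werthmann~\cite{SW} uses polynomial capacity and globally known IDs.

Roughgarden, Vassilvitskii, and Wang~\cite{RVW} prove an $\Omega(\log_s n)$ bound for connectivity with fan-in $s$.
There one machine outputs the answer and the fan-in is never exceeded.
Here the output is spread over the vertices, and overloading is allowed.
Simulating a distributed algorithm by probes goes back to Parnas and Ron~\cite{PR}.
Our two hard distributions follow~\cite{LRR} and the version for larger degrees by Parter et al.~\cite{PRVY}.

\section{Preliminaries}\label{sec:prelim}
The input is a simple undirected graph on $n$ vertices with distinct $O(\log n)$-bit IDs.
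Every vertex knows $n$ and has private random bits, and local computation is free.
Rounds are synchronous, and a message has $O(\log n)$ bits.
Constant factors in the capacities are ignored.
Logarithms are binary, $n$ is sufficiently large, and $L=\log n/\log\gamma$.
``With high probability'' (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$.
We fix two conventions.

\emph{Explicit ID passing.}
A message has $O(1)$ ID fields, one of which names the sender.
A vertex \emph{holds} its own ID, those of its input neighbors, and those in the ID fields of messages delivered to it.
It may use only IDs that it holds as destinations and in ID fields.
The other bits of a message are unrestricted, and decisions may depend on the IDs in any way.
This is how we make ``learning an ID'' precise.
It excludes decoding an address from a linear sketch, as is done in~\cite{CCM}, so our lower bounds do not cover such algorithms.

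\emph{Adversarial discarding.}
If more than $\gamma$ global messages are addressed to a vertex in a round, an arbitrary set of $\gamma$ of them is delivered, as in~\cite{HKI}.
An algorithm must work however this set is chosen.
Our algorithm obeys the first convention and w.h.p.\ loses no message.

A \emph{virtual network} is a graph on vertices of $G$ in which the ends of each edge know of the edge and hold each other's IDs.
In a \emph{rooted} tree, the root knows that it is the root and every other vertex knows its parent.
An \ST of a component is a rooted spanning tree made of input edges.
A \WFT is a rooted virtual tree on the component with degree $O(1)$ and depth $O(\log n)$.

\section{Diameter-sensitive \WFT and spanning-tree construction}
The proofs of Lemmas~\ref{lem:machines} and~\ref{lem:implement}, which concern the use of capacity, are in Appendices~\ref{app:machines} and~\ref{app:implement}.
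All other proofs of this section are given here.

\subsection{Useful tools}
The first two lemmas are standard.

\begin{lemma}\label{lem:flood}
Consider a network in which everyone can message all neighbors in every round, and let $R\ge1$ be given.
In $O(R)$ rounds, each component either obtains a rooted spanning tree of depth at most $R$ or learns that the attempt failed.
The attempt succeeds if the diameter is at most $R$.
\end{lemma}
\begin{proof}
Flood the smallest ID for $R$ rounds, and call the value obtained the label.
A vertex whose label differs from that of a neighbor raises an alarm, and alarms are flooded for $R$ rounds.
All vertices with label $v$ are within distance $R$ of $v$.
Hence a vertex $v$ that kept its own label hears no alarm exactly when the whole component has label $v$.
It then announces success along the breadth-first tree formed by the flood.
\end{proof}

\begin{lemma}\label{lem:balance}
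Let a rooted virtual tree have depth at most $h=O(\log n)$, where $h$ is known, and let each vertex have $O(\gamma)$ tree edges that are not input edges.
In $O(h)$ rounds, the vertices can compute their depths and a \WFT.
\end{lemma}
\begin{proof}
Compute depths and subtree sizes $s(\cdot)$.
Each vertex $v$ sorts its children by nonincreasing size, keeps the first, and attaches the $j$th to the $\lfloor j/2\rfloor$th for $j\ge2$.
All degrees become at most four.
The $j$th child $u$ is now at distance at most $1+\log j\le1+\log(s(v)/s(u))$ from $v$.
These terms telescope, so the depth is at most $h+\log n$.
\end{proof}

If $u$ holds the ID of $x$, we call $(u,x)$ a \emph{contact}.
It is \emph{born} in round $0$ if $x$ is $u$ or an input neighbor of $u$.
Otherwise it is born in the first round $\tau$ in which a message carries this ID to $u$.
We fix one such message and call its sender $w$ the \emph{introducer}.
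Both $(w,u)$ and $(w,x)$ are born before round $\tau$.
To \emph{reverse} a round, the receiver of each message delivered in it sends $O(1)$ messages back to the sender.
This takes $O(1)$ rounds.

\begin{lemma}[Unwinding]\label{lem:unwind}
Suppose that a rooted virtual tree on a component consists of contacts born in the first $t=O(\log n)$ rounds, and that every vertex knows its depth.
Then an \ST with the same root can be computed deterministically in $O(t+1)$ further rounds.
\end{lemma}
\begin{proof}
An \emph{offer} $(y\to z,a)$ consists of two distinct vertices and an integer value.
It is stored at one of $y,z$, with that vertex's contact to the other.
Initially each non-root vertex $z$ with parent $y$ stores $(y\to z,\,2^t\operatorname{depth}(z))$.
For $\tau=t,\dots,0$ we maintain the following invariant.
\begin{itemize}
\item All offers lie on contacts born by round $\tau$, and every non-root vertex has an incoming offer.
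\item For every offer $(y\to z,a)$, either $y$ is the root or $y$ has an incoming offer of value at most $a-2^\tau$.
\end{itemize}
To pass from $\tau$ to $\tau-1$, reverse round $\tau$ and hand each offer $(y\to z,a)$ on a contact born in that round to the introducer $w$.
If $w\in\{y,z\}$, then $w$ stores it unchanged.
Otherwise $w$ stores $(y\to w,a)$ and $(w\to z,a+2^{\tau-1})$.
For each contact and direction, only the smallest offer is kept.
The smallest value entering a vertex grows by at most $2^{\tau-1}$, and each offer $(w\to z,a+2^{\tau-1})$ is supported by $(y\to w,a)$.
So the invariant is preserved.
All values have $O(\log n)$ bits.

At $\tau=0$, all offers lie on input edges and can be sent to their heads.
Every non-root vertex takes the tail of its smallest incoming offer as its parent.
That tail is the root or has a strictly smaller incoming offer, so the parent edges form a tree.
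\end{proof}

\subsection{Clusters as machines}
We describe the main algorithm in a model with more capacity.
The restriction on local computation lets a cluster play the role of one machine.

\begin{definition}[$M$-network]
An \emph{$M$-network} consists of at most $n$ \emph{machines}, each of which initially knows the names of its neighbors in a graph $H$.
A machine stores at most $M$ words.
In a round, it sends and receives at most $M$ messages of $O(1)$ words, addressing only names it knows.
It then runs $O(1)$ steps of a randomized PRAM with $M$ threads and $M$ cells.
A thread may compute any function of $O(1)$ words, concurrent reads are allowed, and concurrent writes are summed.
\end{definition}

By comparing all pairs, a machine can sort, join, group, count, and take minima over $O(\sqrt M)$ records in $O(1)$ steps.

\begin{lemma}\label{lem:machines}
Let $K$ be a positive integer constant, $\log n\le\gamma\le n$, and $q=\max\{\lceil\log^5n\rceil,\lfloor\gamma^{1/K}\rfloor\}$.
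After $O(L)$ rounds in $(1,\gamma)$-\HYB, w.h.p., each component either has a rooted virtual tree of depth $O(L)$ and degree $O(\gamma)$, or is partitioned into clusters with the following properties.
\begin{enumerate}
\item The clusters are the machines of a connected graph $H$ of degree at most $q^2$ and diameter $O(DL^2)$.
\item Each round of a $q^K$-network on $H$ can be simulated in $O(1)$ rounds w.h.p.
\item A rooted tree on the machines with depth $R$ and degree at most $q^K$ can be turned in $O(1)$ rounds into a rooted virtual tree on the component with depth $O(R+1)$ and degree $O(\gamma)$.
\end{enumerate}
If $\gamma=O(\log n)$, every component also obtains a connected virtual network of maximum degree three.
\end{lemma}
Note that $\log q=\Theta(\log\gamma)$.

\subsection{Shortcutting}
Let $b=q^2$, and let $H$ have degree at most $b$.
The procedure runs for $T=O(\log n)$ \emph{steps}.

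\subsubsection{Nodes, tokens, and lanes}
The procedure builds a graph of \emph{nodes}, each with a \emph{level} and a \emph{host} machine.
A \emph{flat edge} joins two nodes of the same level.
A \emph{vertical edge} joins a node to a \emph{parent} one level higher, and a node may have several parents.
Initially each machine hosts one node of level $0$, and the flat edges are those of $H$.
Nodes and edges are never deleted.

A \emph{token} is a pair of nodes of the same level.
A token with equal ends is discarded at once.
At the start of every step, the following tokens enter lane $1$:
\begin{description}
\item[(G1)] $\{x,z\}$, for all flat edges $\{x,y\}$ and $\{y,z\}$;
\item[(G2)] $\{x',y'\}$, for all parents $x'$ of $x$ and $y'$ of $y$, where $x=y$ or $\{x,y\}$ is a flat edge.
\end{description}
The lanes are numbered $r=1,2,4,\dots$.
The tokens of one level that enter lane $r$ at the start of the same step form a \emph{batch}.
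Algorithm~\ref{alg:batch} processes a batch in exactly $r$ steps, concurrently with all other batches.
A batch that could not finish by step $T$ is left unprocessed.

\begin{algorithm}[t]
\caption{Processing a batch of level $\ell$ in lane $r$. Its results take effect after $r$ steps.}
\label{alg:batch}
\begin{enumerate}
\item Remove duplicate tokens, obtaining a simple graph $B$.
A node is \emph{heavy} if its degree in $B$ exceeds $b^r$.
A token is \emph{light} if neither end is heavy.
\item Each node of $B$ becomes a \emph{leader} with probability $q^{-r}$ and then starts a group.
Each heavy non-leader joins the group of a leader adjacent to it in $B$.
Each remaining node with a heavy neighbor in $B$ joins the group of one such neighbor.
Order each group with its leader first.
\item A leader has rank $\rho=r$.
Every other group member draws a rank $\rho\in\{0,\dots,r\}$ with $\Pr[\rho\ge j]=q^{-j}$.
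A member $x=x^0$ creates nodes $x^1,\dots,x^{\rho(x)}$ of levels $\ell+1,\dots,\ell+\rho(x)$ on its own host.
\item For $0\le j\le\min\{\rho(x),r-1\}$, give $x^j$ the parent $y^{j+1}$, where $y$ is the last member at or before $x$ with $\rho(y)>j$.
Let $\tp(x)$ be the node of level $\ell+r$ reached from $x$ along these edges.
\item Each light token enters lane $r/2$, or becomes a flat edge if $r=1$.
Every other token $\{x,y\}$ is replaced by $\{\tp(x),\tp(y)\}$, which enters lane $2r$.
\end{enumerate}
\end{algorithm}

Lines 3 and 4 build a skip list~\cite{Pugh} on each group.
We call its vertical edges a \emph{tower}.
All random choices are independent.

\begin{lemma}\label{lem:bounds}
The following properties hold w.h.p.\ during all $T$ steps.
\begin{enumerate}
\item Each machine hosts at most $b$ nodes, and no level exceeds some $\Lambda=O(\log n/\log q)$.
\item Every heavy node has a leader among its neighbors in $B$.
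\item Every node has at most $b$ children, $b$ parents, and $b^2$ flat edges.
\item In a batch of lane $r$, each node is an end of at most $b^{5r}$ tokens, counting duplicates.
\end{enumerate}
\end{lemma}
\begin{proof}
For the analysis, stop the procedure if (2) fails.
At most $T^2$ batches are processed on each level.
Call the occurrence of a node in such a batch a \emph{trial}.
Given the past, a trial creates a node $j$ levels higher with probability at most $2q^{-j}$, and it creates at most $T$ nodes in all.

Until a machine has had $q$ trials that create something, it hosts at most $1+qT\le b$ nodes, which make at most $2qT^3$ trials.
So it ever has $q$ such trials with probability at most
\[
  \binom{2qT^3}{q}(2/q)^q\le(4eT^3/q)^q\le2^{-q}.
\]
Let $n_\ell$ be the expected number of nodes of level $\ell$.
Then $n_\ell\le\sum_{j=1}^{\ell}2T^2q^{-j}n_{\ell-j}$.
Since $4T^2\le\sqrt q$, induction gives $n_\ell\le nq^{-\ell/2}$.
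This proves (1).

Property (2) fails at a given heavy node with probability at most $(1-q^{-r})^{b^r}\le e^{-q}$.
The children of $y^{j+1}$ are $y^j$ and one node for each member of rank exactly $j$ between $y$ and the next member of higher rank.
A non-leader of rank at least $j$ has higher rank with probability $1/q$.
So there are more than $b$ children with probability at most $(1-1/q)^b\le e^{-q}$.
By (1), a union bound applies to both events.
A node has at most $1+T^2\le b$ parents.
It gains at most $b$ flat edges per step, so it has at most $(T+1)b\le b^2$.

For (4), a node in lane $1$ gets at most $b^4$ tokens from (G1), $b^2(b^2+1)$ from (G2), and $b^2$ from lane $2$.
A node in lane $r\ge2$ gets at most $b^{2r}$ light tokens from lane $2r$.
It gets tokens from lane $r/2$ only as the top of one tower, which has at most $b^{r/2}$ bottom nodes below it.
By induction on time, this gives at most $b^{r/2}b^{5r/2}=b^{3r}$ tokens.
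Both totals are at most $b^{5r}$.
\end{proof}

\subsubsection{Shrinking a path}
Let $H^*$ be the graph on the machines obtained after $T$ steps by replacing the ends of every flat or vertical edge by their hosts.
It has the same components as $H$, and Lemma~\ref{lem:bounds} bounds its degree by $b^4$.

\begin{lemma}\label{lem:progress}
There is a constant $C$ with the following property.
If the events of Lemma~\ref{lem:bounds} hold and $T\ge C(\log\delta+\Lambda+1)$, then any two machines at distance $\delta\ge1$ in $H$ are at distance at most $2T$ in $H^*$.
\end{lemma}
\begin{proof}
We follow a walk whose \emph{elements} are edges and tokens, starting with a shortest path of $H$.
Give the elements the following weights, and let $\Phi$ be the total weight of the walk.
\begin{center}
\begin{tabular}{ll}
flat edge of level $\ell$ & $64^{-\ell}$\\
vertical edge between levels $\ell$ and $\ell+1$ & $64^{-\ell}/8$\\
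token of level $\ell$ in lane $r$ with $s\ge1$ steps left & $2^{r+s-1}\,64^{-\ell}$
\end{tabular}
\end{center}

\emph{In one step, every token can be replaced by a walk with the same ends and at most half the weight.}
If $s>1$, the token itself will do.
If $s=1$, its weight is $2^r64^{-\ell}$, and we follow its surviving duplicate.
A light token becomes a token or flat edge of weight $2^{r-1}64^{-\ell}$.
Any other token is replaced by an ascent in a tower, the new token unless it is discarded, and a descent.
The weight of this walk is at most
\[
  \Bigl(2\cdot\frac18\cdot\frac{64}{63}+2^{4r-1}64^{-r}\Bigr)64^{-\ell}<\frac12\,64^{-\ell}.
\]

Call the following subwalks \emph{reducible}:
(i) a token;
(ii) two consecutive flat edges;
(iii) a downward edge, followed by at most one flat edge, followed by an upward edge;
(iv) an edge that is the first or last element of the walk.
Each of them can lose half its weight in one step.
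For (i) this was just shown.
Rule (G1) replaces (ii) by a token of the same weight, and (G2) replaces (iii) by a token of smaller weight, so these cases reduce to (i).
In case (iv) we cut the edge off the walk.

\emph{An element $e$ that lies in no reducible subwalk has a neighbor in the walk of at least twice its weight.}
Such an $e$ is an edge with two neighbors.
If $e$ is vertical with lower end $x$, the other element at $x$ does not lead up from $x$, by (iii).
It is therefore a token, a flat edge, or an edge leading down, and it has at least eight times the weight of $e$.
If $e$ is flat, then neither neighbor is flat, by (ii), and they do not both lead up from $e$, by (iii).
So one is a token or leads down, and it has at least twice the weight of $e$.

Moving repeatedly to such a neighbor leads to an element $f$ of a reducible subwalk.
The elements that lead to $f$ form at most two runs of geometrically decreasing weights, so together they weigh at most twice as much as $f$.
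Thus the reducible subwalks cover weight at least $\Phi/3$.
Take a minimal subfamily with the same union, and sort it along the walk.
Its odd-numbered members are pairwise disjoint, as are its even-numbered members, and one of the two families covers weight at least $\Phi/6$.
Reduce that family and advance all other tokens.
This gives a walk of weight at most $(11/12)\Phi$ and cuts off at most two edges.

Initially $\Phi=\delta$, and every element weighs at least $64^{-\Lambda}/8$.
For a suitable $C$, the walk is therefore empty after $T$ steps.
The at most $2T$ edges that were cut off form a walk between the original ends.
\end{proof}

\begin{lemma}\label{lem:implement}
There is an absolute constant $K$ such that, w.h.p., a $q^K$-network performs every step of the procedure in $O(1)$ rounds.
\end{lemma}
The main point is that a node can find the duplicates among its $b^{5r}$ tokens in $O(r)$ rounds without any fixed addressing scheme.
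It does so by merging hash tries in a pipeline (Appendix~\ref{app:implement}).

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:flood} to $G$ with $R=1,2,4,\dots$, stopping at the first value that is at least $L$.
A component that succeeds has an \ST, and Lemma~\ref{lem:balance} gives a \WFT.
If $D\le L$, all components finish in $O(D)$ rounds.
Otherwise $\log D+L\le2D$, and it suffices to finish in $O(\log D+L)$ rounds.

Apply Lemma~\ref{lem:machines} with the constant $K\ge8$ of Lemma~\ref{lem:implement}, enlarged if necessary.
For $T=1,2,4,\dots$, run the shortcutting procedure afresh and apply Lemma~\ref{lem:flood} to $H^*$ with $R=2T$.
The graph $H$ has diameter $O(DL^2)$, so by Lemma~\ref{lem:progress} an attempt with $T=O(\log D+L)$ succeeds w.h.p.
All attempts have $T=O(\log n)$, and their running times form a geometric sum.
By Lemma~\ref{lem:machines}, each component now has a rooted virtual tree of depth $O(\log D+L)$ and degree $O(\gamma)$.
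Lemmas~\ref{lem:balance} and~\ref{lem:unwind} turn it into a \WFT and an \ST in $O(\log D+L)$ further rounds.
\end{proof}

\section{Lower bounds}
Since $\min\{D,\log D+L\}\le\log D+\min\{D,L\}$, we can prove the two terms separately.
We may assume that no vertex sends more than $\gamma$ global messages in a round, because the adversary can keep the first $\gamma$.

\subsection{The diameter term}
The doubling argument applies to every problem that asks for one root per component.

\begin{lemma}\label{lem:logD}
For $16\le D\le n$, an algorithm as in Theorem~\ref{thm:lower} needs more than $\log(D/8)$ rounds.
\end{lemma}
\begin{proof}
Let $Z$ be a cycle on $D$ vertices with opposite edges $e$ and $f$, and leave the other vertices isolated.
Run the algorithm on $Z$, $Z-e$, $Z-f$, and $Z-e-f$ with the same random bits.
Let the adversary prefer smaller sender IDs.
By induction, after $t$ rounds a vertex holds only IDs within distance $2^t$ along $Z$, and its state depends only on the initial states within distance $2^t-1$.

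If $2^t\le D/8$, no vertex depends on both $e$ and $f$.
The number $N(\cdot)$ of roots on the cycle then satisfies $N(Z)+N(Z-e-f)=N(Z-e)+N(Z-f)$.
Correct outputs would give $1+2=1+1$.
So one of the four runs always fails, which contradicts the failure bound $0.1$.
\end{proof}

\subsection{From virtual networks to sparse subgraphs}
A virtual edge can span a long distance, but it relies on few input edges beyond those that earlier global messages relied on.

\begin{lemma}\label{lem:mark}
Suppose that $G$ is connected and that a connected virtual network on $V$ of degree at most $\Delta$ is built in $t$ rounds.
In $O(t+1)$ further rounds, the vertices can mark a connected spanning subgraph of $G$ with at most $n(\Delta+\gamma t)(t+1)$ edges.
\end{lemma}
\begin{proof}
Mark the contacts that form the network, and mark $(w,u)$ whenever $w$ sent a global message to $u$.
These are at most $n(\Delta+\gamma t)$ contacts.
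Reverse the rounds $t,\dots,1$.
A marked contact $(u,x)$ born in the current round causes its introducer $w$ to mark $(w,x)$.
If the introducing message was local, the input edge $\{w,u\}$ is marked as well.
Finally, each marked contact $(u,x)$ born in round $0$ with $x\ne u$ marks the input edge $\{u,x\}$.

Each initial mark starts one chain, which marks at most $t+1$ edges.
By induction on the round of birth, marked edges connect the two vertices of every marked contact $(u,x)$.
Indeed, $(w,x)$ is an older marked contact, and $w$ is joined to $u$ by a marked edge or by an older marked contact.
\end{proof}

\subsection{Simulation by probes}
A \emph{probe} to a vertex returns the IDs of its input neighbors.

\begin{lemma}\label{lem:probe}
Let $d\ge\gamma\ge\max\{\lambda,\log n\}$, and consider an algorithm that runs for $t=O(\log n)$ rounds.
There are a discarding rule and, for each choice of the random bits, a procedure with the following properties on all graphs of degree at most $d$.
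Started at $v$, it returns the output of $v$.
It probes only $v$ and neighbors of vertices already probed.
Averaged over $v$, it makes $d^{O(t+1)}$ probes.
\end{lemma}
\begin{proof}
Initially a vertex has one \emph{copy} of each ID it holds.
Each ID field of a delivered message creates a new copy at the receiver, \emph{derived} from the sender's oldest copy of that ID.
A global message \emph{uses} the sender's oldest copy of the destination ID.
A vertex has at most $\Gamma=O(d+t(d\lambda+\gamma))=O(d^3)$ copies.

For every $v$, keep all copies of its ID in a doubly linked list.
The list starts with the initial copy at $v$, followed by those at its neighbors in ID order.
Copies derived from a copy $c$ in a round are inserted directly after $c$, in an order fixed by the sender.
The adversary delivers the first $\gamma$ global messages addressed to $v$, ordered by the list positions of the copies they use, with ties broken by the sender.

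The \emph{record} of a vertex consists of its state and the list pointers of its copies.
The initial record is determined by probing the vertex and its neighbors.
We divide a round into two stages.
In each stage, the new record of $u$ is computed from records of the previous stage.
\begin{enumerate}
\item \emph{Delivery.}
To decide which global messages of $u$ arrive, walk backward from each copy they use, until $\gamma$ earlier messages have been seen or the list ends.
To find the messages that $u$ receives, read its input neighbors, and walk forward from the head of its own list until $\gamma$ messages have been seen or the list ends.
\item \emph{Pointers.}
The pointers of a new copy are determined by the record of its sender.
The successor of an old copy is determined by the record of $u$, and its predecessor by the record of the holder of its old predecessor.
\end{enumerate}

A walk may be long, but few walks visit any one copy $c$.
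It is visited by at most one forward walk, and by backward walks only from the next $\gamma$ copies in use after $c$.
Hence in stage~1 a record is read for $O(\Gamma\gamma+d)$ vertices.
In stage~2 it is read for $O(\Gamma+d+\gamma)$ vertices.
Both numbers are $d^{O(1)}$.

The procedure evaluates the final record of $v$ recursively.
It follows only pointers to IDs that appeared in earlier probes.
The recursion has $2t+1$ layers, so each vertex is probed for at most $d^{O(t+1)}$ choices of $v$.
Summing over the probed vertices gives the average bound.
\end{proof}

\subsection{The capacity term}

\begin{lemma}\label{lem:sparse}
There is a constant $C_1$ with the following property.
Let $n$ be a multiple of $4$, $\gamma\ge\max\{\lambda,\log n\}$, and $\gamma^4\le d\le n^{1/8}$.
Suppose that a $t$-round algorithm, on every connected graph of degree at most $d$ and diameter at most $C_1\log n/\log d$, marks with probability at least $0.9$ a connected spanning subgraph with at most $nd/100$ edges.
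Then $t+1=\Omega(\log n/\log d)$.
\end{lemma}
\begin{proof}
We may assume $t\le\log n$.
We define two distributions of a graph on $\{1,\dots,n\}$ together with a vertex $a$.
Edges have colors $1,\dots,d$.
The algorithm and the discarding rule see only the underlying simple graph.
\begin{itemize}
\item In $\mathcal D_1$, each color is an independent uniform perfect matching, and $a$ is uniform.
\item In $\mathcal D_2$, split the vertices uniformly into two equal halves, and take $d$ independent uniform perfect matchings in each.
Choose uniform vertices $a$ and $z$ in the first and second half, with partners $a'$ and $z'$ in color $1$.
Replace the color-$1$ edges $\{a,a'\},\{z,z'\}$ by $\{a,z\},\{a',z'\}$.
\end{itemize}
Both graphs have diameter at most $C_1\log n/\log d$ with probability $1-o(1)$ (Appendix~\ref{app:diameter}).
Let $e$ be the edge of color $1$ at $a$.

Under $\mathcal D_1$, symmetry lets us regard $e$ as the edge of a uniformly chosen vertex and color.
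It is parallel to another edge with probability $O(d/n)$.
So it is marked with probability at most $0.1+0.02+o(1)$.
Under $\mathcal D_2$, one of the two edges between the halves must be marked, and they are symmetric.
So $e$ is marked with probability at least $0.45-o(1)$.

Run the procedure of Lemma~\ref{lem:probe} from $a$, and stop it after $Q=\lfloor n^{1/8}\rfloor$ probes.
Let a probe also reveal the colors, one partner at a time, beginning with color $1$.
At most $s=dQ+1=O(n^{1/4})$ vertices are seen.
Consider an answer that is not already determined by earlier answers.
Call it \emph{bad} if it is a vertex already seen or, under $\mathcal D_2$, one of $a',z'$.
The first answer is not bad.
Condition on the earlier answers, none of them bad, and under $\mathcal D_2$ also on the halves and on $a',z'$.
Each later answer is then uniform among $\Omega(n)$ vertices, so it is bad with probability $O(s/n)$.

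Both distributions are invariant under renaming the vertices.
Without the extra conditioning, an answer that is not bad is therefore uniform among the unseen IDs.
Hence both transcripts are within total variation distance $O(s^2/n)=o(1)$ of the transcript in which every new answer is a uniform unseen ID.

Let $F$ be the event that the procedure finishes within $Q$ probes and reports that $e$ is unmarked.
Then $\Pr_{\mathcal D_2}[F]\le0.55+o(1)$.
Under $\mathcal D_1$ the vertex $a$ is uniform and independent of the graph, so Markov's inequality gives
\[
  \Pr\nolimits_{\mathcal D_1}[F]\ge0.88-o(1)-d^{O(t+1)}/Q.
\]
The two probabilities differ by $o(1)$.
Thus $d^{O(t+1)}\ge Q/4$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the algorithm take $t\le\log n$ rounds, and set $d=\lceil\max\{\gamma^4,n^{C_1/D}\}\rceil$.
Then $C_1\log n/\log d\le D$ and $\log n/\log d=\Omega(\min\{D,L\})$.
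If $d>n^{1/8}$, then $\min\{D,L\}=O(1)$ and Lemma~\ref{lem:logD} suffices.

Otherwise we apply Lemma~\ref{lem:sparse}.
An \ST is itself a sufficiently sparse subgraph.
From a \WFT, Lemma~\ref{lem:mark} obtains one with $O(n\gamma^3)=o(nd)$ edges in $O(t+1)$ rounds.
In both cases $t+1=\Omega(\min\{D,L\})$.
Together with Lemma~\ref{lem:logD}, this proves the theorem.
\end{proof}

\section{Application to pseudo-spanning representations}
A \emph{$\Delta$-PSR} of a connected graph $G$~\cite[Definition~3.6]{HKI} consists of a connected virtual network on $V$ of maximum degree $\Delta$, side information at each vertex, and a restoration algorithm.
The algorithm must turn any rooted spanning tree of the network into an \ST of $G$, in $O(\log n)$ rounds of $(1,\Delta\log n)$-\HYB w.h.p.

\begin{proof}[Proof of Theorem~\ref{thm:psr}]
Lemma~\ref{lem:machines} builds a connected virtual network of degree three in $O(\log n/\log\log n)$ rounds.
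As side information, every vertex keeps a log of the messages it exchanged.
In a rooted virtual tree of constant degree, depths can be computed in $O(\log n)$ rounds with standard capacity (Feldmann et al.~\cite{FHS}, as stated in~\cite[Lemma~3.3]{HKI}).
Lemma~\ref{lem:unwind} then restores an \ST.

For the lower bound, let $\gamma=\Theta(\log n)$ and $d=\gamma^4$.
If a connected virtual network of degree $O(\log n)$ is built in $t\le\log n$ rounds, then Lemma~\ref{lem:mark} marks a connected spanning subgraph with $o(nd)$ edges in $O(t+1)$ rounds.
Lemma~\ref{lem:sparse} gives $t=\Omega(\log n/\log\log n)$.
\end{proof}

\section{Conclusion}
We determined the randomized round complexity of \ST and \WFT construction for every diameter and every global capacity from $\log n$ to $n$, and that of the $O(1)$-PSR with standard capacity.
The lower bounds use explicit ID passing.
We do not know whether decoding addresses from sketches can beat the $\log n/\log\gamma$ term.
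It is also open whether Theorem~\ref{thm:upper} has a deterministic counterpart, and how fast an $O(1)$-PSR can be built when $\gamma$ is superpolylogarithmic.

\appendix
\section{Proof of Lemma~\ref{lem:machines}}\label{app:machines}
Let $M=q^K$.
If $M\le\gamma$, every vertex is a cluster by itself and can act as a machine.
In this \emph{large case} we set $\sigma=\lfloor\sqrt q\rfloor$, and only \S\ref{app:H} is needed.
In the remaining \emph{small case}, $q=\lceil\log^5n\rceil$ and $L=\Theta(\log n/\log\log n)$.
We then use only global capacity $O(\log n)$, set $\sigma=\lceil\log^{1/4}n\rceil$, and let $S$ be the least power of $\sigma$ with $S\ge M^{10}$.
In both cases $\log\sigma=\Theta(\log\gamma)$.

\subsection{Forming clusters}
We start from singletons and run $\lceil\log S\rceil$ phases, using the pairing idea of Angluin et al.~\cite{AACWY}.
After phase $i$, each unfinished cluster has between $2^i$ and $4^i$ members.
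It has a rooted virtual tree of depth and degree $O(i)$, and its members know the root's ID.

In a phase, a cluster with no outgoing input edge is finished, and its tree gives the first alternative of the lemma.
Every other cluster sends a request with its root's ID over one outgoing edge, to its \emph{target} cluster.
A vertex pairs up the requests it receives, answering over the same edges, and passes at most one to its parent.
The parent pairs these in turn and informs the requesting roots directly.
Thus at most one request to each cluster stays unpaired.
Two paired requesters form a group.

The unpaired clusters and the requests among them form paths and cycles.
Their roots compute a maximal matching in $O(\log^*n)$ rounds~\cite{CV}, and each matched pair forms a group.
By maximality, the target of each remaining cluster is in a group, and the cluster joins that group.
Every group has two to four clusters, and one of its roots becomes the parent of the others.
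A phase takes $O(\log\log n)$ rounds, so the total is $O((\log\log n)^2)$.

Unfinished clusters now have between $S$ and $4S^2$ members.
In every cluster, number the members $0,1,\dots$ in preorder, and introduce consecutive members to each other.
Pointer jumping gives each member the IDs at distances $\pm2^i$ in this order.
By composing these one binary digit at a time, it learns the IDs at distances $\pm c\sigma^j$ for $1\le c<\sigma$ and $\sigma^j\le4S^2$.
There are $O(\sigma)$ such distances, and for each of them a member is asked at most once per round.
So this takes $O(\log\log n)$ rounds.
Clearing the lowest nonzero base-$\sigma$ digit of a number defines the \emph{internal tree} of the cluster, which has depth $O(1)$ and degree $O(\sigma)$.

\subsection{Constructing the graph $H$}\label{app:H}
A \emph{burst} is a set of global messages of which every vertex sends and receives $O(\sigma^2\log n)$.
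In the large case it takes one round.
In the small case, we send each message in a random one of $\sigma^2=O(L)$ rounds, and a Chernoff bound shows that w.h.p.\ the capacity suffices.
We use $O(1)$ bursts.

First run the spanner algorithm of Baswana and Sen~\cite{BS} on the clusters, as follows.
Each cluster draws a \emph{grade} with $\Pr[\text{grade}\ge j]=\sigma^{-j}$.
W.h.p., all grades are below some $k=O(L)$.
Each cluster starts active, with its root's ID and its grade as its label.
In iteration $j=1,\dots,k$, each active cluster whose label has grade less than $j$ does the following.
If an adjacent active cluster has a label of grade at least $j$, it selects an input edge to such a cluster and copies the label.
Otherwise it selects one input edge for each distinct label among the adjacent active clusters, and retires.

Before iteration $j$, every active label has grade at least $j-1$.
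Given the state so far, these labels independently have grade at least $j$ with probability $1/\sigma$.
So w.h.p.\ a retiring cluster sees $O(\sigma\log n)$ labels, and every cluster selects $O(\sigma\log n)$ edges in all.
An active cluster is within $j-1$ selected edges of the origin of its label.
If $X$ and $Y$ are adjacent and $X$ retires no later than $Y$, then $X$ selects an edge to a cluster with the label of $Y$.
Hence $X$ and $Y$ are within $2k$ selected edges of each other.

An iteration takes $O(1)$ rounds on the internal trees if the selection by retiring clusters is postponed.
At the end, each member forwards to its parent one edge for every label seen in its subtree at retirement.
This takes one burst per layer.
The root then informs the tails of all selected edges.

Next we bound the indegree, rewiring incoming edges as in~\cite{GHSW} but along shallow trees.
Let $X(e)$ be the cluster that selected $e$.
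The tail of $e$ sends the root ID of $X(e)$ over $e$.
Each vertex arranges its incoming selected edges in a $\sigma$-ary heap of depth $O(k)$.
It \emph{links} each edge to its heap parent, reporting the link over the edge itself, and keeps the top edge.
Going up the internal tree of its cluster $Y$, each member links all the edges it has to one of them and passes that one on.
The root links the last edge to $Y$.
A link from $e$ to $e'$ gives the edge $\{X(e),X(e')\}$ of $H$, and the last link gives $\{X(e),Y\}$.
The roots concerned are informed in $O(1)$ bursts, and loops and duplicates are dropped.

Every selected edge takes part in $O(\sigma)$ links, so $H$ has degree $O(\sigma^2\log n)\le q^2$.
The two clusters of a selected edge are at distance $O(k)$ in $H$.
So $H$ is connected on each component and has diameter $O(Dk^2)$, which proves (1).

\subsection{Simulating a machine}
We are in the small case.

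\emph{Routing.}
The first $S$ members of a cluster form a grid $[\sigma]^{O(1)}$, in which members that differ in one coordinate hold each other's IDs.
Suppose that each is the source and the destination of $O(\log n)$ messages, addressed by number.
Send each message through a uniformly random member, correcting one coordinate per round~\cite{VB}.
In every round the expected load of a member is $O(\log n)$.
By a Chernoff bound, all messages arrive in $O(1)$ rounds w.h.p.

\emph{Computation.}
To simulate a PRAM step with $M^5$ threads and cells, assign a member to each pair of a thread and a cell.
Reads and summed writes become broadcasts and sums along rows and columns.
These run on $\sigma$-ary trees of depth $O(1)$, using the routing above.
This simulates the machine's own PRAM, and it also allows sorting and joining $O(M^2)$ records.

\emph{Communication.}
With every machine name it stores, a cluster keeps that machine's \emph{entry list}, the IDs of its first $M$ members.
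A message is sent together with the entry lists of the $O(1)$ names it contains, as a block of a fixed number $O(M)$ of records.
The sender lays out its blocks on disjoint ranges of members.
The first member of each range contacts a uniformly random member of the receiver's entry list.
Each entry member is contacted $O(\log n)$ times w.h.p.
The receiver reserves a separate range for every block, and the first members of the two ranges are introduced to each other.

View both ranges as $\sigma$-ary trees of the same shape.
Two members that have been introduced collect the IDs of their children, swap them, and pass them down.
After $O(1)$ layers, the ranges are matched member by member and the block is copied.
This proves (2).

To initialize the entry lists, each root assigns a separate range to each of its edges in $H$.
Adjacent roots swap the IDs of the first members of these ranges, and the lists are copied as blocks.
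This takes $O(\sigma^2)$ rounds.
Joining these first members, and joining consecutive members in every cluster, gives the connected virtual network of degree three.
In a finished cluster, the preorder path suffices.

For (3), each machine assigns a different member to each of its children, and the root of the child cluster attaches to that member.
Together with the internal trees, this gives depth $O(R+1)$ and degree $O(\sigma)$.
\qed

\section{Proof of Lemma~\ref{lem:implement}}\label{app:implement}
Assume the bounds of Lemma~\ref{lem:bounds}.
Lane $r\ge2$ is first entered by lifting a token $r/2$ levels.
So $r\le2\Lambda$ in every nonempty lane, and $b^{5r}=n^{O(1)}$.

Nodes, tokens, and the cells defined below are \emph{objects}, each addressed by its host's name and a local index.
Flat neighbors exchange their lists of parents in every step.
A token is hosted where it is generated and keeps that host when it is lifted.
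A node generates $O(b^4)$ tokens per step, so a machine hosts $b^{O(1)}$ tokens.

We maintain the following invariant.
When a batch of lane $r$ starts, each of its nodes $x$ has an \emph{incidence tree} of objects, with root $x$, depth at most $12r$, and degree at most $b^5$.
Its leaves are the tokens at $x$ in that batch.
Tokens from (G1) and (G2) attach directly to their two ends.

\paragraph{Removing duplicates.}
Each node $x$ draws a fresh uniform key $\kappa(x)\in[b]^{5r}$ and sends it down its tree.
In the tree of $x$, the token $\{x,y\}$ is filed under $\kappa(y)$.
There are at most $b^{5r}$ distinct nodes $y$, so w.h.p.\ at most $b$ of them share a key.

For a tree vertex $a$ and a string $\alpha$, we create a \emph{cell} $(a,\alpha)$ if some token below $a$ is filed under a key with prefix $\alpha$.
The cell with the empty string is $a$ itself, and the cells of a leaf are hosted with its token.
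A cell $(a,\alpha)$ is \emph{ready} when it knows the existing cells $(a',\alpha)$ for the children $a'$ of $a$.
It is \emph{complete} when it knows the existing cells $(a,\alpha c)$ for the letters $c\in[b]$.
Initially, the cells with the empty string are ready and the cells of leaves are complete.

Suppose that $(a,\alpha)$ is ready and all cells $(a',\alpha)$ are complete.
Then $(a,\alpha)$ fetches their lists, which contain at most $b^6$ addresses.
For each letter $c$ that occurs, it creates $(a,\alpha c)$ on the host of one of the cells $(a',\alpha c)$ and gives it the list of those cells.
In $O(1)$ rounds, $(a,\alpha)$ is complete and the new cells are ready.
By induction, $(a,\alpha)$ is complete after $O(\operatorname{height}(a)+|\alpha|)=O(r)$ rounds.
Each new cell is hosted with a token below $a$ whose key extends its string, so a token accounts for $O(r^2)$ cells per batch.

For a full key $\alpha$, the cells $(a,\alpha)$ form a tree with root $(x,\alpha)$ whose leaves are the tokens filed under $\alpha$.
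A convergecast keeps, for each of the at most $b$ nodes $y$, the token $\{x,y\}$ of least address.
Both ends therefore keep the same token.
The cells $(x,\alpha)$, over all prefixes $\alpha$, form a trie.
Attaching the surviving tokens to it gives the \emph{trie of $x$}, which has depth $5r+1$ and at most $b$ children per vertex.

\paragraph{Groups and towers.}
On its trie, each node counts its neighbors in $B$ and tells its tokens whether it is heavy and whether it is a leader.
A node that joins a group selects by convergecast a token leading to the neighbor it follows, and hangs itself below that token.
A heavy node brings its own trie along.
Each group is thus spanned by a tree of depth $O(r)$ rooted at its leader, and preorder defines the order of the group.

An upward pass computes, for every subtree and every $j<r$, its last member of rank greater than $j$.
A downward pass tells each member the last such member before it.
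These passes send $O(r)$ words per tree edge.
Every new node is then contacted by its at most $b$ children.
Finally, the address of each top node is sent down its tower and down the tries to the tokens.

\paragraph{The next batches.}
For lane $r/2$, the incidence tree of $x$ is its trie, pruned to the light tokens.
Its depth is $5r+1\le12(r/2)$.
For lane $2r$, the incidence tree of a top node consists of its tower and the tries below it, pruned to the lifted tokens.
Its depth is $6r+1\le12(2r)$.
Trees that reach the same node, lane, and step from different sources are joined at their root.
This restores the invariant.
If $r=1$, each light token instead reports its flat edge to both ends.

A batch thus takes $O(r)$ rounds, which we spread over its $r$ steps.
Each machine hosts $b^{O(1)}$ objects over the whole run, and each object handles $b^{O(1)}$ words per round.
Their computations consist of drawing random numbers, sorting, joining, grouping, counting, and taking minima.
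All exponents are absolute constants, so a $q^K$-network suffices for some absolute $K$.
\qed

\section{Diameter of the hard instances}\label{app:diameter}
Take $d$ independent uniform perfect matchings on $m$ vertices, where $d\to\infty$ and $d\le m^{1/2}$, and let $u=\lfloor\sqrt d\rfloor$.
Fix sets $X\subseteq Y$ with $|X|=s\ge1$ and $|Y|=us$, and suppose that $x=us/m\le3/4$.
Exposing the partners of $X$ in one matching takes at least $s/2$ draws.
Each draw lands in $Y$ with probability at most $x$, given that the earlier ones did.
So the probability that some such $Y$ contains all neighbors of some such $X$ is at most
\[
  \binom{m}{us}\binom{us}{s}x^{ds/2}\le(2e/x)^{us}x^{ds/2}\le x^{ds/2-7us}\le(3/4)^{ds/4}.
\]
The sum over $s$ is $o(1)$.
Outside this event, a ball of size $s\le3m/(4u)$ grows to more than $us$ vertices when its radius increases by one.
Any larger ball grows to more than $3m/4-u>m/2$ vertices.
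Hence every ball of radius $O(\log m/\log d)$ contains more than half of the vertices, and the diameter is $O(\log m/\log d)$.

This covers $\mathcal D_1$.
For $\mathcal D_2$, apply it to colors $2,\dots,d$ in each half, and use the edge $\{a,z\}$ between the halves.
\end{document}
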